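\documentclass[review,compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Sharp convergence factors of bilaterally preconditioned solvers for all-at-once systems from time-space fractional Bloch-Torrey equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bilateral preconditioning bounds the condition number of all-at-once systems from time-space fractional Bloch-Torrey equations, but such a bound does not tell how fast a Krylov solver converges.
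In this paper, we determine this speed for variable diffusion coefficients.
Let the spatial matrix be symmetric and spectrally equivalent, with ratio $K$, to its constant-coefficient model, and let the numerical range of the time matrix lie in the sector $|\arg w|\le\gamma\pi/2$, $0\le\gamma\le1$.
Over this class, we find the exact worst-case asymptotic factor of bilaterally preconditioned GMRES, and the best constant in the preconditioner.
The number of steps per digit is of order $K^{1/(2-\gamma)}$.
The one-dimensional difference scheme of time order $\alpha\in(0,1)$ needs this many steps on suitably refined meshes, for the worst right-hand side and every continuous coefficient whose extreme values are reached locally.
Here $\gamma=\alpha$ for the L1 formula and $\alpha<\gamma<1$ for the L2-type formula.
We then give a three-term recurrence that uses the same preconditioner, leaves the Krylov space, and converges with the conjugate gradient factor $(\sqrt K-1)/(\sqrt K+1)$ for every $\gamma\le1$.
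When the spatial operator is the gradient of a smooth strongly convex function, a related iteration converges globally with the optimal factor $1-1/\sqrt K$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

Fractional derivatives in time and space describe diffusion with memory and long jumps. They enter magnetic resonance imaging through the time-space fractional Bloch-Torrey equation \cite{magin}. Since tissue is heterogeneous, we allow a variable diffusion coefficient and consider
\begin{equation}\label{eq1.1}
\begin{cases}
{}_0^C\mathcal D_t^\alpha u(x,t)+C_\beta\,\mathrm{p.v.}\displaystyle\int_{\mathbb R}\kappa(x,y,t)\frac{u(x,t)-u(y,t)}{|x-y|^{1+\beta}}\,dy=f(x,t), & x\in(x_L,x_R),\ t\in(0,T],\\
u(x,t)=0, & x\notin(x_L,x_R),\\
u(x,0)=\phi(x), & x\in(x_L,x_R).
\end{cases}
\end{equation}
Here ${}_0^C\mathcal D_t^\alpha$ is the Caputo derivative, $0<\alpha<1$, $1<\beta\le2$, and
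\[
0<\kappa_-\le\kappa(x,y,t)=\kappa(y,x,t)\le\kappa_+ .
\]
The constant $C_\beta$ is such that a constant $\kappa$ gives $-\kappa$ times the Riesz derivative. For $\beta=2$, the spatial term is $-\partial_x(\kappa(x,x,t)\partial_xu)$. We call $K_0=\kappa_+/\kappa_-$ the contrast.

Collecting all time levels of an implicit scheme gives an all-at-once system, which can be solved in parallel in time \cite{ke,guwu}.
Lin, Ng and Zhi \cite{lnz} introduced a two-sided preconditioner in which the spatial operator is replaced by a constant-coefficient one. They bounded the condition number in terms of the contrast.
Zhao, Gu and Li \cite{zgl} adapted this technique to Eq.~\eqref{eq1.1} with constant $\kappa$ and the L2-type formula of Alikhanov and Huang \cite{ah}. They proved that the condition number is less than $2\sqrt3$ for $\alpha<0.3624$, solved the system by BiCGSTAB, and named semilinear problems as future work.
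A single-sided variant is studied in \cite{ldh}. Recent work gives mesh-independent GMRES bounds for block $\alpha$-circulant preconditioners \cite{paradiag} and spectral distributions for variable-coefficient problems \cite{khan}.

These results leave a basic question open. For a symmetric positive definite problem with condition number $K$, the conjugate gradient (CG) method has the sharp factor
\begin{equation}\label{eq1.2}
\rho_0(K)=\frac{\sqrt K-1}{\sqrt K+1}.
\end{equation}
What is the corresponding factor for the nonsymmetric all-at-once system, and is a Krylov method the best way to use the preconditioner? We answer both questions. Below, $K$ is the ratio of the spectral equivalence constants of the spatial matrix and its model. For Eq.~\eqref{eq1.1}, one may take $K=3K_0$ if $\beta<2$ and $K=K_0$ if $\beta=2$. The number $\gamma\pi/2\le\pi/2$ is the half-angle of a sector that contains the numerical range of the time matrix.

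\begin{itemize}
\item[(a)] Over this class of matrices, and with the best constant in the preconditioner, the worst-case asymptotic factor of GMRES is the number $\rho=\rho_\gamma(K)\in(0,1)$ defined by
\begin{equation}\label{eq1.3}
\int_0^{\rho}\frac{dx}{(1-x^2)^{\gamma/2}}
=\frac{\sqrt K-1}{\sqrt K+1}\int_0^1\frac{dx}{(1-x^2)^{\gamma/2}}
\end{equation}
(Theorem~\ref{th3.1}). The number of steps per digit is of order $K^{1/(2-\gamma)}$.

\item[(b)] The difference scheme itself is this slow. Suppose that $\kappa$ is continuous and that $\kappa_\pm$ are the extreme values of $\kappa(x,x,t)$ in the domain. Then, on suitably refined meshes, the worst-case factor lies between $\rho_\gamma(K_0)$ and $\rho_\gamma(K)$ (Theorem~\ref{th3.2}). The two bounds agree for $\beta=2$. The lower one holds for every constant in the preconditioner and applies to BiCGSTAB as well. The L1 formula has $\gamma=\alpha$, and the L2-type formula has $\alpha<\gamma<1$.

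\item[(c)] This loss can be avoided. A three-term recurrence with one product by the spatial matrix and one solve with the same preconditioner per step has exactly the CG factor \eqref{eq1.2}, for every $\gamma\le1$ (Theorem~\ref{th4.1}).

\item[(d)] If the spatial operator is the gradient of a smooth strongly convex function, a related iteration converges from every initial guess with the optimal factor $1-1/\sqrt K$ (Theorem~\ref{th4.2}). This gives a mesh-independent solver for semilinear problems with a Lipschitz nonlinearity and a small enough time step.
\end{itemize}

Several of our tools are classical. Conformal maps have long been used to estimate polynomial iterations \cite{env,dtt,bgt}. Our contribution in (a) and (b) is to identify the right set, which is a pair of lenses meeting at one point and is not convex, and to show that it controls noncommuting matrices and is filled by the scheme. The localization in (b) resembles that of \cite{gmns} for elliptic problems.

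The order $\sqrt K$ is known in optimization for the sum of a gradient and a monotone operator. The closest result to (c) and (d) that we know is the implicit-explicit method of Chen and Wei \cite{cw}; see also \cite{clo}. Its bound for the squared error decreases by about $1-1/\sqrt K$ per step, against about $1-4/\sqrt K$ in (c) and $1-2/\sqrt K$ in (d), and the latter two cannot be improved. Without the time matrix, (c) is the stationary Chebyshev method \cite{gv}. The method in (d) combines ideas of the triple momentum method \cite{tmm} and of operator splitting \cite{lm}, and its proof uses an inequality from \cite{lrp}.

The paper has four more sections. Section~\ref{sec2} sets up the system and locates the numerical range of the L2-type matrix. Section~\ref{sec3} determines the factor of GMRES. Section~\ref{sec4} presents the two iterations, and Section~\ref{sec5} concludes.

\section{The L2-type all-at-once system and the bilateral preconditioner}
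\label{sec2}

\subsection{The system and its preconditioned form}
\label{sec2.1}

Let $h=(x_R-x_L)/N$, $\tau_t=T/M$, $x_i=x_L+ih$ and $t_j=j\tau_t$. The fractional centered difference weights $g_m$ are the Fourier coefficients of $|2\sin(\xi/2)|^\beta$. They sum to zero, and $g_m=g_{-m}\le0$ and $|g_m|\le C|m|^{-1-\beta}$ for $m\ne0$. Extending vectors in $\mathbb C^{N-1}$ by zero to $\mathbb Z$, we define the spatial matrix $G^j$ at time $t_j$ by
\begin{equation}\label{eq2.1}
\bm w^*G^j\bm v=\frac12\sum_{i\ne l}\kappa(x_i,x_l,t_j)\,|g_{i-l}|\,(v_i-v_l)\overline{(w_i-w_l)} .
\end{equation}
For $\kappa\equiv1$, this is the Toeplitz matrix $G_\beta=(g_{i-l})$. In general, $\kappa_-G_\beta\preceq G^j\preceq\kappa_+G_\beta$.

Let $H_\beta$ be the Hankel matrix whose $(i,l)$ entry is $g_{i+l}$ for $i+l\le N-2$, is $g_{2N-i-l}$ for $i+l\ge N+2$, and is zero otherwise. The $\tau$-matrix $G_\tau=G_\beta-H_\beta$ is diagonalized by the sine transform. By \cite{hlns} and \cite[Section 2.1 and Lemma 3.4]{zgl},
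\begin{equation}\label{eq2.2}
\tfrac12G_\tau\preceq G_\beta\preceq\tfrac32G_\tau,\qquad G_\tau\succeq c_Ph^\beta I,
\end{equation}
where $c_P>0$ does not depend on $h$. For $\beta=2$, we have $G_\tau=G_\beta$, and the last inequality is the discrete Poincar\'e inequality.

For the time direction, put $\omega_\alpha(t)=t^{-\alpha}/\Gamma(1-\alpha)$ and
\begin{equation}\label{eq2.3}
a_k=\int_k^{k+1}\omega_\alpha\,dt,\quad
b_k=\int_k^{k+1}\big(k+\tfrac12-t\big)\omega_\alpha\,dt,\quad
d(z)=(1-z)\sum_{k\ge0}\big(a_k+(1-z)b_k\big)z^k .
\end{equation}
The Taylor coefficients of $d$ are absolutely summable. Let $D$ be the lower triangular Toeplitz matrix of order $M-1$ that they generate. In this notation, the L2-type time matrix of \cite[Section 2.2]{zgl} is
\[
A_t=\eta\hat A,\qquad \hat A=D+(b_1,\dots,b_{M-1})^T\bm e_1^T,\qquad \eta=h^\beta\tau_t^{-\alpha}.
\]
As in \cite{zgl}, the first time level is computed beforehand. The levels $2,\dots,M$ satisfy
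\begin{equation}\label{eq2.4}
\cM\bm u=\bm f,\qquad \cM=\cG+\cA,\qquad \cG=\sum_{j=2}^MG^j\otimes\bm e_{j-1}\bm e_{j-1}^T,\qquad \cA=I\otimes A_t .
\end{equation}
With $\cG_0=G_\tau\otimes I$, we have
\begin{equation}\label{eq2.5}
\mu\cG_0\preceq\cG\preceq L\cG_0,
\end{equation}
where $(\mu,L)=(\kappa_-/2,3\kappa_+/2)$ for $\beta<2$ and $(\mu,L)=(\kappa_-,\kappa_+)$ for $\beta=2$. Throughout, $K=L/\mu>1$.

For a constant $c>0$, the bilateral preconditioners are
\[
P_r=(c\,\cG_0)^{1/2},\qquad P_l=\cP_cP_r^{-1},\qquad \cP_c=c\,\cG_0+\cA .
\]
A solve with $\cP_c$ costs $\mathcal O(MN\log(MN))$ operations \cite[Section 3.1]{zgl}. Writing $\tilde\cA=\cG_0^{-1/2}\cA\cG_0^{-1/2}$ and $\tilde\cG=\cG_0^{-1/2}\cG\cG_0^{-1/2}$, we get
\begin{equation}\label{eq2.6}
\cB:=P_l^{-1}\cM P_r^{-1}=(c+\tilde\cA)^{-1}(\tilde\cG+\tilde\cA)=I+(c+\tilde\cA)^{-1}(\tilde\cG-c).
\end{equation}

For $0\le\gamma\le1$, let $\Sigma_\gamma=\{w:|\arg w|\le\gamma\pi/2\}\cup\{0\}$. We denote by $\mathfrak C(\gamma,\mu,L)$ the class of triples $(\cA,\cG,\cG_0)$ of real matrices, of any order, such that $\cG$ and $\cG_0$ are symmetric positive definite, Eq.~\eqref{eq2.5} holds, and $\bm v^*\cA\bm v\in\Sigma_\gamma$ for all complex $\bm v$. For such a triple, $\|(c+\tilde\cA)^{-1}\|\le1/c$, and hence
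\begin{equation}\label{eq2.7}
\|\cB-I\|\le m/c,\qquad m=\max\{|L-c|,|c-\mu|\}.
\end{equation}
All unmarked norms are Euclidean.

\subsection{The numerical range of the time matrix}
\label{sec2.2}

\begin{lemma}\label{lem2.1}
Let $0<\alpha<1$ and $\gamma=\frac2\pi\sup\{|\arg d(z)|:|z|=1,\ z\ne1\}$.
\begin{itemize}
\item[(i)] There is $c_\alpha>0$ with $\re d(z)\ge c_\alpha|1-z|^\alpha$ for $|z|=1$. Moreover, $\alpha<\gamma<1$.
\item[(ii)] $\bm v^T\hat A\bm v\ge\frac34\bm v^TD\bm v\ge0$ for all real $\bm v$.
\item[(iii)] If $0<\epsilon\le1-\gamma$ and $W=\mathrm{diag}(1/\epsilon,1,\dots,1)$, then the numerical range of $W\hat AW^{-1}$ lies in $\Sigma_{\gamma+\epsilon}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\omega_\alpha(t)=\frac{\sin\pi\alpha}{\pi}\int_0^\infty e^{-st}s^{\alpha-1}ds$, and $d$, $D$, $\hat A$ are linear in the kernel. We therefore start with the kernel $e^{-st}$ and mark its quantities by the subscript $s$. With $q=e^{-s}$, its coefficients are $\mathsf aq^k$ and $\mathsf bq^k$, where
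\[
\mathsf a=\int_0^1e^{-st}dt,\qquad
0\le\mathsf b=\int_0^{1/2}\big(\tfrac12-t\big)e^{-st}\big(1-e^{-s(1-2t)}\big)dt\le\tfrac12(1-q)\mathsf a .
\]
Thus $d_s(z)=(1-z)(\mathsf a+\mathsf b(1-z))/(1-qz)$. For $z=e^{-\ii\omega}$,
\begin{equation}\label{eq2.8}
\begin{split}
\re d_s(z)&=\frac{(1-\cos\omega)\,[\mathsf a(1+q)-2\mathsf b(\cos\omega-q)]}{|1-qz|^2}
\ge\frac{2q\mathsf a(1-\cos\omega)}{|1-qz|^2}\\
&\ge q\mathsf a\re\frac{1-z}{1-qz}=\mathsf a(1-q)\sum_{n\ge1}q^n(1-\cos n\omega).
\end{split}
\end{equation}
In particular, $\re d(z)>0$ on the circle for $z\ne1$.

To study $z\to1$, let $\Pi$ denote quadratic interpolation at $k,k+1,k+2$ on each interval $[k,k+1]$. Integration by parts gives
\[
d(e^{-\ii\omega})=\int_0^\infty(1-\Pi e^{-\ii\omega t})|\omega_\alpha'|\,dt,\qquad
(\ii\omega)^\alpha=\int_0^\infty(1-e^{-\ii\omega t})|\omega_\alpha'|\,dt .
\]
By the interpolation remainder and dominated convergence,
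\[
d(e^{-\ii\omega})=(\ii\omega)^\alpha-c_3(\ii\omega)^3+o(\omega^3),\qquad
c_3=\frac16\sum_{k\ge0}\int_k^{k+1}(t-k)(k+1-t)(k+2-t)|\omega_\alpha'|\,dt>0 .
\]
Hence $\arg d(e^{-\ii\omega})=\alpha\pi/2+(c_3+o(1))\cos(\alpha\pi/2)\,\omega^{3-\alpha}$ as $\omega\downarrow0$. Together with compactness away from $z=1$, this proves (i).

For a real vector extended by zero, Eq.~\eqref{eq2.8} yields
\[
\bm v^TD_s\bm v\ge\frac{\mathsf a(1-q)}2\sum_{n\ge1}q^n\sum_{i\in\mathbb Z}(v_{i+n}-v_i)^2\ge\mathsf b\sum_{n\ge1}q^n(v_{n+1}-v_1)^2 .
\]
Since $xy\ge-(x-y)^2/4$, the first-column term satisfies $\mathsf bv_1\sum_{n\ge1}q^nv_n\ge-\frac14\bm v^TD_s\bm v$. Integration over $s$ gives (ii).

Finally, partition $\hat A$ after its first row and column, and write $\bm v=(v_1,\bm v')$. The block $\hat A_{11}$ is positive and $\hat A_{22}$ is Toeplitz with symbol $d$. Thus $z_0=\hat A_{11}|v_1|^2+\bm v'^*\hat A_{22}\bm v'\in\Sigma_\gamma$. Varying the phase of $v_1$ in (ii) shows that $|\bm v'^*\hat A_{21}v_1|\le\re z_0$. Therefore
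\[
\bm v^*W\hat AW^{-1}\bm v=z_0+\epsilon\,\bm v'^*\hat A_{21}v_1
\]
differs from $z_0$ by at most $\epsilon|z_0|$. Since $\arcsin\epsilon\le\epsilon\pi/2$, (iii) follows.
\end{proof}

\begin{remark}
By (ii), the system \eqref{eq2.4} belongs to $\mathfrak C(1,\mu,L)$. In the setting of \cite{zgl}, where $\kappa$ is constant and $c=\kappa$, Eq.~\eqref{eq2.7} gives $\|\cB-I\|\le1/2$. The condition number is thus at most $3$ for all $\alpha\in(0,1)$.
\end{remark}

\section{The convergence factor of the bilaterally preconditioned GMRES method}
\label{sec3}

The worst-case relative residual of GMRES after $k$ steps is
\[
R_k=\max_{\bm r\ne\bm 0}\ \min_{\deg p\le k,\ p(0)=1}\frac{\|p(\cB)\bm r\|}{\|\bm r\|},
\]
where $\bm r$ is real. A lower bound for $R_k$ applies to every method whose residual after $k$ products with $\cB$ has the form $p(\cB)\bm r$. This includes BiCGSTAB and restarted GMRES.

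\subsection{A conformal map}
\label{sec3.1}

For scalars, Eq.~\eqref{eq2.6} gives the values $\lambda=(g+w)/(c+w)$ with $g\in[\mu,L]$ and $w\in\Sigma_\gamma$. If $\mu<c<L$, they fill two lenses that meet at $1$. We use the variable $\zeta=1/(1-\lambda)$, in which the exterior of this set becomes
\begin{equation}\label{eq3.1}
\cD=\mathbb C\setminus\Big\{\frac{c+w}{c-g}:\ w\in\Sigma_\gamma,\ g\in[\mu,L],\ g\ne c\Big\}.
\end{equation}
The removed set consists of the sector $\frac c{c-\mu}+\Sigma_\gamma$, present if $c>\mu$, and the sector $-\frac c{L-c}-\Sigma_\gamma$, present if $c<L$. So $\cD$ is simply connected, is symmetric about the real axis, and contains $[0,1]$. Let $\zeta(\xi)$ map the unit disc conformally onto $\cD$, with $\zeta(0)=0$ and $\zeta'(0)>0$. Define $\rho(c)\in(0,1)$ by $\zeta(\rho(c))=1$.

\begin{lemma}\label{lem3.1}
For every $c>0$, we have $\rho(c)\ge\rho(\sqrt{\mu L})=\rho_\gamma(K)$, where $\rho_\gamma(K)$ is defined by Eq.~\eqref{eq1.3}. For $\mu\le c\le L$,
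\begin{equation}\label{eq3.2}
\tfrac14K^{1/(2-\gamma)}\le\frac{1+\rho(c)}{1-\rho(c)}\le K^{1/(2-\gamma)},
\end{equation}
with equality on the right for $c=\mu$ and $c=L$.
\end{lemma}

\begin{proof}
Put $\nu=2-\gamma$. If $c\notin(\mu,L)$, then $\cD$ is a sector of opening $\nu\pi$. The points $0$ and $1$ lie on its bisector, and their distances from the vertex have the ratio $K_c=\max(L,c)/\min(\mu,c)\ge K$. The power $1/\nu$ maps $\cD$ to a half-plane, so
\begin{equation}\label{eq3.3}
\frac{1+\rho(c)}{1-\rho(c)}=K_c^{1/\nu}.
\end{equation}

Now let $\mu<c<L$, and define
\[
F(s)=\frac1Z\int_{-\infty}^s\cosh^{-\nu}t\,dt,\qquad Z=\int_{\mathbb R}\cosh^{-\nu}t\,dt .
\]
This is the Schwarz-Christoffel map of the strip $|\operatorname{Im}s|<\pi/2$ onto the complement of $(-\Sigma_\gamma)\cup(1+\Sigma_\gamma)$. Indeed, $F'(x+\ii\pi/2)$ has argument $-\nu\pi/2$ for $x>0$ and $\nu\pi/2$ for $x<0$, and it is not integrable at $x=0$. An affine map takes this domain to $\cD$. Let $s_0<s_1$ be the real points that correspond to $0$ and $1$. With $\Theta=\log(F/(1-F))$, the positions of the two vertices give
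\[
\Theta(s_0)=\log\frac{c-\mu}{L-c},\qquad \Theta(s_1)-\Theta(s_0)=\log K .
\]
Since $\xi=\tanh((s-s_0)/2)$ maps the strip onto the disc,
\[
\frac{1+\rho(c)}{1-\rho(c)}=e^{s_1-s_0}.
\]

We claim that the even function $\Theta'$ is nonincreasing on $[0,\infty)$, with limit $\nu$. Regard $E=F'(s)$ as a function of $y=F(s)\in[1/2,1)$. Then
\[
\Theta'=\frac{E}{y(1-y)},\qquad E_y=-\nu\tanh s,\qquad E_{yy}=-\nu Z\cosh^{-\gamma}s .
\]
For any $\ell>0$, the function $J=E-\ell y(1-y)$ therefore has a convex derivative that vanishes at $y=1/2$. So $J$ first decreases and then increases, where either phase may be empty, and $J(1)=0$. Hence $\{J>0\}=\{\Theta'>\ell\}$ is empty or an interval starting at $1/2$. This proves the monotonicity. The limit is $-E_y(1)=\nu$.

It follows that $s_1-s_0\le\nu^{-1}\log K$, and that $s_1-s_0$ is smallest when $s_0=-s_1$. This happens for $c=\sqrt{\mu L}$. In view of Eq.~\eqref{eq3.3}, this value of $c$ is optimal among all $c>0$. For it, $\rho=\tanh s_1$ and $2F(s_1)-1=(\sqrt K-1)/(\sqrt K+1)$, and the substitution $x=\tanh t$ gives Eq.~\eqref{eq1.3}. Finally, $\cosh(s_1+t)\le e^{s_1}\cosh t$ implies
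\[
\frac1{1+\sqrt K}=1-F(s_1)\ge\tfrac12e^{-\nu s_1}.
\]
Thus $e^{2s_1}\ge(K/4)^{1/\nu}\ge K^{1/\nu}/4$.
\end{proof}

\subsection{The worst case over the class}
\label{sec3.2}

\begin{theorem}\label{th3.1}
Let $0\le\gamma\le1$, $0<\mu<L$, $c>0$ and $\rho=\rho(c)$. For every $k\ge1$,
\begin{equation}\label{eq3.4}
\rho^k\le\sup_{\mathfrak C(\gamma,\mu,L)}R_k\le\frac{4(1+m/c)}{(1-\rho)^5}\,(k+4)^4\rho^k .
\end{equation}
In particular, the worst-case asymptotic factor is $\rho(c)$. It is smallest for $c=\sqrt{\mu L}$, where it equals $\rho_\gamma(K)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $\zeta\in\cD$, let $X=c+\tilde\cA+\zeta(\tilde\cG-c)$, and let $\Delta(\zeta)$ be the distance from $\zeta$ to the complement of $\cD$. A point of the numerical range of $X$ has the form $c+w+\zeta(g-c)$ with $w\in\Sigma_\gamma$ and $g\in[\mu,L]$. Its modulus is at least $|g-c|\Delta$ by Eq.~\eqref{eq3.1}, and at least $c-|\zeta||g-c|$ because $\re w\ge0$. Eliminating $|g-c|$ shows that it is at least $c\Delta/(\Delta+|\zeta|)$. Therefore $X$ is invertible, and
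\[
Y(\zeta):=\big(I+\zeta(\cB-I)\big)^{-1}=I-\zeta X^{-1}(\tilde\cG-c)
\quad\text{satisfies}\quad
\|Y(\zeta)\|\le1+\frac{m|\zeta|}c\Big(1+\frac{|\zeta|}{\Delta}\Big).
\]
For $|\xi|=r<1$, the Koebe theorems \cite[Section 1.3]{pom} state that
\[
|\zeta(\xi)|\le\frac{\zeta'(0)\,r}{(1-r)^2},\qquad
\Big|\frac{\xi\zeta'(\xi)}{\zeta(\xi)}\Big|\ge\frac{1-r}{1+r},\qquad
\Delta(\zeta(\xi))\ge\frac{1-r^2}4|\zeta'(\xi)| .
\]
Since $\Delta(0)=c/m$, both $m|\zeta|/c$ and $|\zeta|/\Delta$ are at most $4r/(1-r)^2$. Hence
\[
\|Y(\zeta(\xi))\|\le17(1-r)^{-4}.
\]

Expand $Y(\zeta(\xi))=\sum_{j\ge0}Y_j\xi^j$. Because $\zeta(0)=0$, the Neumann series shows that $Y_j$ is a real polynomial in $\cB$ of degree at most $j$. Cauchy's estimate with $r=j/(j+4)$ gives $\|Y_j\|\le4(j+4)^4$. At $\xi=\rho$, the sum equals $Y(1)=\cB^{-1}$. Thus
\[
p(\cB):=I-\cB\sum_{j<k}Y_j\rho^j=\cB\sum_{j\ge k}Y_j\rho^j
\]
is a polynomial of degree at most $k$ with $p(0)=1$. Now use Eq.~\eqref{eq2.7} and $(k+i+4)^4\le(k+4)^4\binom{i+4}4$. This bounds $\|p(\cB)\|$ by the right-hand side of Eq.~\eqref{eq3.4}.

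\emph{Lower bound.} The function $\Lambda(\xi)=1-1/\zeta(\xi)$ has a simple pole at $0$, vanishes at $\rho$, and extends continuously to the unit circle. If $\deg p\le k$, then $\xi^kp(\Lambda(\xi))$ is analytic in the disc. With $\varpi$ the Poisson measure of the point $\rho$, we obtain
\begin{equation}\label{eq3.5}
\rho^{2k}|p(0)|^2\le\int_{|\xi|=1}|p(\Lambda(\xi))|^2\,d\varpi=:\|p\|_*^2 .
\end{equation}
Fix $\varepsilon>0$. The polynomials of degree at most $k$ form a finite-dimensional space with norm $\|\cdot\|_*$, and $\Lambda(\bar\xi)=\overline{\Lambda(\xi)}$. Riemann sums therefore provide weights $\pi_n>0$ with $2\sum\pi_n=1$, and finitely many nodes
\begin{equation}\label{eq3.6}
\lambda_n=\frac{\kappa_n+w_n}{c+w_n},\qquad\kappa_n\in\{\mu,L\},\qquad w_n\ne0,\quad|\arg w_n|=\gamma\pi/2,
\end{equation}
such that
\begin{equation}\label{eq3.7}
\sum_n\pi_n\big(|p(\lambda_n)|^2+|p(\bar\lambda_n)|^2\big)\ge(1-\varepsilon)\|p\|_*^2\qquad\text{whenever }\deg p\le k .
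\end{equation}
Take $\cG_0=I$, and let $\cG$ and $\cA$ be block diagonal with real $2\times2$ blocks. The $n$th block of $\cG$ is $\kappa_nI$, and that of $\cA$ is normal with eigenvalues $w_n,\bar w_n$. Let the $n$th block of $\bm r$ have norm $\sqrt{2\pi_n}$. Then $\|\bm r\|=1$, and $\|p(\cB)\bm r\|^2$ is the left-hand side of Eq.~\eqref{eq3.7}. So $R_k^2\ge(1-\varepsilon)\rho^{2k}$ by Eq.~\eqref{eq3.5}. The last assertion follows from Lemma~\ref{lem3.1}.
\end{proof}

\subsection{The worst case for the difference scheme}
\label{sec3.3}

We now show that these nodes occur in the system \eqref{eq2.4}. In this subsection, limits are taken along any sequence of meshes with
\begin{equation}\label{eq3.8}
M,N\to\infty,\qquad\eta=h^\beta\tau_t^{-\alpha}\to0 .
\end{equation}
The choice $M=N$ made in \cite{zgl} is an example.

\begin{lemma}\label{lem3.2}
Let $\kappa$ be continuous, $(x_*,t_*)\in(x_L,x_R)\times(0,T)$ and $\kappa_*=\kappa(x_*,x_*,t_*)$. Let $w=\varsigma\,d(e^{-\ii\omega})$ with $\varsigma>0$ and $0<\omega<\pi$. For each small $\delta>0$, there are unit vectors $\bm v$, supported on the time levels with $|t_j-t_*|<\delta$, such that $\bm v^T\bm v\to0$ and
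\[
\limsup\Big\|\cB\bm v-\frac{\kappa_*+w}{c+w}\bm v\Big\|\le C\operatorname{osc}(\delta).
\]
Here $C$ does not depend on $\delta$, and $\operatorname{osc}(\delta)$ is the maximum of $|\kappa-\kappa_*|$ on the cube with center $(x_*,x_*,t_*)$ and side $4\delta$.
\end{lemma}

\begin{proof}
Put $\lambda=\eta/\varsigma$, and choose $\theta\in(0,\pi)$ with $(2\sin(\theta/2))^\beta=\lambda$. By Eq.~\eqref{eq3.8}, $\theta\to0$, $h^\beta=o(\lambda)$ and $h=o(\theta)$. Take a smooth function $\varphi\ge0$, $\varphi\not\equiv0$, supported in $(-1,1)$. Let $\bm y$ and $\bm\chi$ be the unit vectors proportional to
\[
\varphi\big((x_i-x_*)/\delta\big)e^{\ii\theta i}\qquad\text{and}\qquad\varphi\big((t_j-t_*)/\delta\big)e^{\ii\omega j},
\]
and set $\bm v=\bm y\otimes\bm\chi$. Since $0<\omega<\pi$, we have $\bm\chi^T\bm\chi\to0$, and so $\bm v^T\bm v\to0$. On fine meshes, the first entry of $\bm\chi$ vanishes. The coefficients of $d$ are summable, so
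\begin{equation}\label{eq3.9}
\hat A\bm\chi=d(e^{-\ii\omega})\bm\chi+o(1).
\end{equation}

Let $e$ be the distance from $\xi$ to $\theta$ on the circle. The spatial symbol at $\xi$ differs from $\lambda$ by at most $C(\theta^{\beta-1}e+e^\beta)$. The second differences of the envelope of $\bm y$ have norm $\mathcal O(h^2)$. Parseval's identity and H\"older's inequality then give
\[
\|G_\beta\bm y-\lambda\bm y\|=\mathcal O(\theta^{\beta-1}h+h^\beta)=o(\lambda).
\]
The columns of $H_\beta$ that meet the support of $\bm y$ have entries $\mathcal O(N^{-1-\beta})$. Hence
\begin{equation}\label{eq3.10}
\|H_\beta\bm y\|=\mathcal O(h^\beta),\qquad\lambda^{-1}G_\tau\bm y=\bm y+o(1),\qquad\lambda^{-1/2}G_\tau^{1/2}\bm y=\bm y+o(1),
\end{equation}
where the last relation uses $|\sqrt x-1|\le|x-1|$.

Apply $c+\tilde\cA$ to $\lambda^{-1}G_\tau\bm y\otimes\bm\chi=\bm v+o(1)$. By Eqs.~\eqref{eq3.9} and \eqref{eq3.10}, the result is $(c+w)\bm v+o(1)$. Since $(c+\tilde\cA)^{-1}$ is uniformly bounded,
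\begin{equation}\label{eq3.11}
(c+\tilde\cA)^{-1}\bm v=(c+w)^{-1}\bm v+o(1).
\end{equation}

Next, let $|t_j-t_*|<\delta$, and write $\bm z^*(G^j-\kappa_*G_\beta)\bm y$ as a sum of the form \eqref{eq2.1}. On pairs with $x_i$ and $x_l$ both within $2\delta$ of $x_*$, the coefficient is at most $\operatorname{osc}(\delta)$ in modulus. Every other pair with $y_i\ne y_l$ has $|i-l|\ge\delta/h$, and the sum of $|g_{i-l}||y_i-y_l|^2$ over these pairs is $\mathcal O(h^\beta)$. The Cauchy-Schwarz inequality and Eq.~\eqref{eq2.2} give, uniformly in $j$,
\[
\|G_\tau^{-1/2}(G^j-\kappa_*G_\beta)\bm y\|\le C\operatorname{osc}(\delta)\,(\bm y^*G_\beta\bm y)^{1/2}+\mathcal O(h^{\beta/2})\le\big(C\operatorname{osc}(\delta)+o(1)\big)\lambda^{1/2}.
\]
Also, $\|G_\tau^{-1/2}H_\beta\bm y\|=\mathcal O(h^{\beta/2})=o(\lambda^{1/2})$ by Eqs.~\eqref{eq2.2} and \eqref{eq3.10}. Applying the uniformly bounded matrix $\tilde\cG-\kappa_*$ to $\lambda^{-1/2}G_\tau^{1/2}\bm y\otimes\bm\chi=\bm v+o(1)$, we conclude that
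\[
\|(\tilde\cG-\kappa_*)\bm v\|\le C\operatorname{osc}(\delta)+o(1).
\]
The lemma follows from this estimate and Eqs.~\eqref{eq2.6} and \eqref{eq3.11}.
\end{proof}

\begin{theorem}\label{th3.2}
Consider the system \eqref{eq2.4} with $0<\alpha<1$, $1<\beta\le2$ and $K_0>1$. Let $\gamma\in(\alpha,1)$ be as in Lemma~\ref{lem2.1}.
\begin{itemize}
\item[(i)] For $c=\sqrt{\mu L}$,
\[
\limsup_{k\to\infty}\Big(\sup_{M,N}R_k\Big)^{1/k}\le\rho_\gamma(K).
\]
On every mesh, GMRES reaches the relative residual $\varepsilon\le1/2$ within $C_\alpha K^{1/(2-\gamma)}\log(K/\varepsilon)$ steps, where $C_\alpha$ depends only on $\alpha$.
\item[(ii)] Suppose that $\kappa$ is continuous, and that $\kappa_-$ and $\kappa_+$ are the infimum and supremum of $\kappa(x,x,t)$ on $(x_L,x_R)\times(0,T)$. Then, for every $c>0$, every $k$, and every sequence of meshes satisfying Eq.~\eqref{eq3.8},
\[
\liminf R_k\ge\rho_\gamma(K_0)^k .
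\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) With $W$ from Lemma~\ref{lem2.1}(iii), the matrix $I\otimes W$ commutes with $\cG$ and $\cG_0$. So $\cB$ is similar, through a matrix of condition number $1/\epsilon$, to the preconditioned matrix of a triple in $\mathfrak C(\gamma+\epsilon,\mu,L)$. The upper bound in Theorem~\ref{th3.1} was proved for $\|p(\cB)\|$. It therefore holds for $R_k$, with $\rho=\rho_{\gamma+\epsilon}(K)$ and the extra factor $1/\epsilon$. Letting first $k\to\infty$ and then $\epsilon\to0$ proves the first claim.

For the second, take $\epsilon=(1-\gamma)/\log(eK)$ and $Q=K^{1/(2-\gamma-\epsilon)}$. Then $Q\le eK^{1/(2-\gamma)}$ and $Q\le K$, while $1-\rho\ge1/Q$ by Eq.~\eqref{eq3.2}. Since $1+m/c=\sqrt K$, the bound becomes $R_k\le C_\alpha K^{11}e^{-k/(2Q)}$.

(ii) Use the nodes \eqref{eq3.6} for the interval $[\kappa_-,\kappa_+]$ in place of $[\mu,L]$. Inequality \eqref{eq3.7}, with $2\varepsilon$ in place of $\varepsilon$, survives small perturbations of the nodes. We may thus assume that the $\kappa_n$ are values of $\kappa(x,x,t)$ at interior points with distinct times. By the definition of $\gamma$, we may also assume that $w_n$ or $\bar w_n$ has the form $\varsigma d(e^{-\ii\omega})$.

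Since $\cB$ is real, Lemma~\ref{lem3.2} gives approximate eigenvectors $\bm v_n$ and $\bar{\bm v}_n$ for $\lambda_n$ and $\bar\lambda_n$. For small $\delta$, different indices $n$ have disjoint supports in time, so the whole family is orthonormal in the limit. Let
\[
\bm r=\sum_n\sqrt{\pi_n}\,(\bm v_n+\bar{\bm v}_n).
\]
This vector is real, and $\|\bm r\|\to1$. By Eq.~\eqref{eq2.7}, for $\deg p\le k$,
\[
\|p(\cB)\bm v_n-p(\lambda_n)\bm v_n\|\le C\|p\|_*\|(\cB-\lambda_n)\bm v_n\|,
\]
with $C$ independent of the mesh and of $\delta$. For small $\delta$ and fine meshes, we therefore have $\|p(\cB)\bm r\|^2\ge(1-3\varepsilon)\|p\|_*^2$ for all such $p$. Eq.~\eqref{eq3.5} and Lemma~\ref{lem3.1} finish the proof.
\end{proof}

By Eq.~\eqref{eq3.2}, both bounds give the order $K_0^{1/(2-\gamma)}$ for the number of steps per digit as $K_0\to\infty$. The hypothesis in (ii) holds, for example, for $\kappa=\frac12(k(x,t)+k(y,t))$, where $k$ is continuous, positive, nonconstant, and extended by its boundary values.

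\begin{remark}\label{rem2}
The same proof applies to any lower triangular Toeplitz time matrix $\eta D$ whose symbol has real summable coefficients and satisfies $0<\gamma\le1$. In that case the scaling $W$ is not needed. The Gr\"unwald-Letnikov symbol $(1-z)^\alpha$ and the L1 symbol \cite{jlz} have $\gamma=\alpha$, so their exponent is $1/(2-\alpha)$. By Lemma~\ref{lem2.1}, the L2-type formula has a strictly larger exponent. For $\alpha=1$, the backward Euler and BDF2 methods have $\gamma=1$, and Eq.~\eqref{eq1.3} reduces to
\[
\rho_1(K)=\cos\frac{\pi}{1+\sqrt K}.
\]
\end{remark}

\section{Two iterations with optimal convergence factors}
\label{sec4}

GMRES combines $\cG$ and $\cA$ in one fixed proportion. The iterations below treat them separately and so leave the Krylov space of $\cB$. They need only the bounds $\mu,L$ and the condition $\cA+\cA^T\succeq0$. We write $\|\bm v\|_0=(\bm v^T\cG_0\bm v)^{1/2}$.

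\subsection{The linear system}
\label{sec4.1}

Let $c=\sqrt{\mu L}$ and $\rho=\rho_0(K)$. Starting from $\bm u_{-1}=\bm u_0$, define
\begin{equation}\label{eq4.1}
\bm u_{k+1}=\rho^2\bm u_{k-1}+\cP_c^{-1}\Big\{c\,\cG_0\big[(1+\rho^2)\bm u_k-2\rho^2\bm u_{k-1}\big]+(1-\rho^2)(\bm f-\cG\bm u_k)\Big\}.
\end{equation}
Each step needs one product with $\cG$ and one solve with $\cP_c$. The product with $\cG_0$ is diagonal in the sine basis used for that solve. No inner products are needed.

\begin{theorem}\label{th4.1}
For every triple in $\mathfrak C(1,\mu,L)$, and in particular for the system \eqref{eq2.4} with any $\alpha\in(0,1)$ and any mesh,
\begin{equation}\label{eq4.2}
\|\bm u_k-\bm u\|_0\le(2k+1)\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^k\|\bm u_0-\bm u\|_0 .
\end{equation}
\end{theorem}

\begin{proof}
The solution $\bm u$ is a fixed point of Eq.~\eqref{eq4.1}. Put $\bm y_k=\rho^{-k}\cG_0^{1/2}(\bm u_k-\bm u)$. Using
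\[
\frac{1+\rho^2}{\rho}=\frac{2(L+\mu)}{L-\mu},\qquad\frac{1-\rho^2}{\rho}=\frac{4c}{L-\mu},
\]
we obtain
\begin{equation}\label{eq4.3}
\bm y_{k+1}-2S\bm y_k+\bm y_{k-1}+c^{-1}\tilde\cA(\bm y_{k+1}-\bm y_{k-1})=\bm 0,\qquad S=\frac{L+\mu-2\tilde\cG}{L-\mu}.
\end{equation}
The matrix $S$ is symmetric and $\|S\|\le1$. Thus Eq.~\eqref{eq4.3} is a leapfrog scheme for a wave equation, in which the time matrix acts as a damping term. Taking the inner product with $\bm y_{k+1}-\bm y_{k-1}$ shows that
\[
E_k=\|\bm y_{k+1}\|^2+\|\bm y_k\|^2-2\bm y_{k+1}^TS\bm y_k
\]
is nonincreasing. Since $\bm y_{-1}=\rho\bm y_0$, we get
\[
(\|\bm y_{k+1}\|-\|\bm y_k\|)^2\le E_k\le E_{-1}\le4\|\bm y_0\|^2 .
\]
Summation gives $\|\bm y_k\|\le(2k+1)\|\bm y_0\|$.
\end{proof}

\begin{remark}
The comparison with GMRES does not depend on the choice of error measure. The preconditioned residual is $\cB P_r(\bm u-\bm u_k)$. Here $\|\cB\|\le\sqrt K$, and $\cB^{-1}=I-(\tilde\cG+\tilde\cA)^{-1}(\tilde\cG-c)$ has norm at most $K$. So Eq.~\eqref{eq4.2} holds for this residual with an extra factor $K^{3/2}$. For $\gamma=1$ and $K=10^4$, the factors $\rho_1$ and $\rho_0$ correspond to about $4760$ and $115$ steps per digit.

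The factor in Eq.~\eqref{eq4.2} cannot be improved by any other combination of products with $\cG$ and operations built from $\cA$ and $\cG_0$. Indeed, the class contains the triples with $\cA=0$ and $\cG_0=I$. For them, such a method is a polynomial method, and Theorem~\ref{th3.1} with $\gamma=0$ applies.
\end{remark}

\subsection{Nonlinear systems}
\label{sec4.2}

We now consider
\begin{equation}\label{eq4.4}
\cA\bm u+\cF(\bm u)=\bm f,\qquad\cF=\nabla\Phi,
\end{equation}
where $\Phi-\frac\mu2\|\cdot\|_0^2$ and $\frac L2\|\cdot\|_0^2-\Phi$ are convex. The left-hand side is continuous and strongly monotone, so the solution exists and is unique. Define
\[
q=K^{-1/2},\quad\varrho=1-q,\quad\lambda=\frac{1-q^2}q,\quad\theta=1+\frac{q\varrho}2,\quad
c=\frac{2\sqrt{\mu L}}{2-\varrho^2},\quad\omega=\frac{2\theta}{2-\varrho^2}\in[1,2],
\]
and
\[
\bm g(\bm y)=\frac{\cG_0^{-1}\cF(\bm y)-\mu\bm y}{\sqrt{\mu L}} .
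\]
From an initial guess $\bm y_{-1}$, set $\bm z_0=\theta\bm y_{-1}+\frac\varrho2\bm g(\bm y_{-1})$ and iterate
\begin{equation}\label{eq4.5}
\begin{aligned}
\bm y_k&=\varrho^2\big(\bm y_{k-1}-\bm g(\bm y_{k-1})/\lambda\big)+(2\varrho/\lambda)\bm z_k,&\qquad
\bm p_k&=\varrho\bm z_k-\bm g(\bm y_k),\\
\bm v_k&=\cP_c^{-1}(\bm f+c\,\cG_0\bm p_k),&
\bm z_{k+1}&=\bm p_k+\omega(\bm v_k-\bm p_k).
\end{aligned}
\end{equation}
Each step needs one evaluation of $\cF$ and one solve with each of $\cG_0$ and $\cP_c$. No Jacobian is formed.

\begin{theorem}\label{th4.2}
Let $\cG_0\succ0$ and $\cA+\cA^T\succeq0$, and let $\Phi$ be as above. For every initial guess,
\[
\|\bm v_k-\bm u\|_0\le2\sqrt K\,\big(1-K^{-1/2}\big)^{k+1}\|\bm y_{-1}-\bm u\|_0 .
\]
\end{theorem}

\begin{proof}
After the change of variables $\bm y\mapsto\cG_0^{1/2}\bm y$, we may assume that $\cG_0=I$. Put $\bm g_*=\bm g(\bm u)$, so that $\cA\bm u-\bm f=-\sqrt{\mu L}\,(\bm g_*+q\bm u)$. The parameters satisfy
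\[
\lambda(1-\varrho^2)=2\varrho\theta,\qquad\varrho\theta=1-\frac{q(2-\varrho^2)}2 .
\]
Substitution then shows that Eq.~\eqref{eq4.5} has the fixed point
\[
\bm y=\bm v=\bm u,\qquad\bm z=\theta\bm u+\tfrac\varrho2\bm g_*,\qquad\bm p=\bm u+(\cA\bm u-\bm f)/c .
\]
From now on, all vectors denote differences from this fixed point. Then $\bm g_k=\nabla\Psi(\bm y_k)$, where $\Psi$ is convex, has a $\lambda$-Lipschitz gradient, and attains its minimum $0$ at the origin.

Set $\bm w_k=\bm y_k-\bm g_k/\lambda$ and $\Psi_k=\Psi(\bm y_k)-\|\bm g_k\|^2/(2\lambda)$. We use the inequality
\[
\Psi(\bm y')\ge\Psi(\bm y)+\nabla\Psi(\bm y)^T(\bm y'-\bm y)+\frac{\|\nabla\Psi(\bm y')-\nabla\Psi(\bm y)\|^2}{2\lambda}
\]
of \cite[Theorem 2.1.5]{nes}. For the pairs $(\bm y,\bm y')=(\bm 0,\bm y_k)$, $(\bm y_k,\bm 0)$ and $(\bm y_k,\bm y_{k-1})$, it gives
\[
\Psi_k\ge0,\qquad\bm g_k^T\bm w_k\ge\Psi_k,\qquad\bm g_k^T(\bm w_k-\bm w_{k-1})\ge\Psi_k-\Psi_{k-1}.
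\]
Hence $\bm g_k^T(\bm w_k-\varrho^2\bm w_{k-1})\ge\Psi_k-\varrho^2\Psi_{k-1}$. By Eq.~\eqref{eq4.5}, $\lambda(\bm w_k-\varrho^2\bm w_{k-1})=2\varrho\bm z_k-\bm g_k$. Therefore
\begin{equation}\label{eq4.6}
\|\bm p_k\|^2=\varrho^2\|\bm z_k\|^2-\bm g_k^T(2\varrho\bm z_k-\bm g_k)\le\varrho^2\big(\|\bm z_k\|^2+\lambda\Psi_{k-1}\big)-\lambda\Psi_k .
\end{equation}

The matrix $J=c(c+\cA)^{-1}$ satisfies $\|2J-I\|\le1$, because $\cA+\cA^T\succeq0$. Since $0\le\omega\le2$, both $\bm v_k=J\bm p_k$ and $\bm z_{k+1}=((1-\omega)I+\omega J)\bm p_k$ have norm at most $\|\bm p_k\|$. With $V_k=\|\bm z_k\|^2+\lambda\Psi_{k-1}$, Eq.~\eqref{eq4.6} gives $V_{k+1}\le\varrho^2V_k$ and $\|\bm v_k\|^2\le\varrho^2V_k$. Finally, $\theta\le9/8$ and $\lambda\le\sqrt K$ imply
\[
V_0\le\big[(\theta+\lambda/2)^2+\lambda^2/2\big]\|\bm y_{-1}\|^2\le4K\|\bm y_{-1}\|^2 . \qedhere
\]
\end{proof}

Drori and Taylor \cite{dt} proved that, in high dimension, no black-box first-order method for this class of functions has a worst-case asymptotic factor below $1-K^{-1/2}$ for the distance to the minimizer. The factor in Theorem~\ref{th4.2} is thus optimal, already for $\cA=0$.

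Adding a reaction term $\psi(u)$ to the left-hand side of Eq.~\eqref{eq1.1} gives the system
\begin{equation}\label{eq4.7}
\cM\bm u+h^\beta\psi(\bm u)=\bm f .
\end{equation}
The next result does not require $\psi$ to be monotone. It covers the Allen-Cahn term $u^3-u$ continued linearly outside a bounded interval.

\begin{corollary}\label{cor4.1}
Let $0<\alpha<1$, and let $\psi$ be Lipschitz with $-\ell_-\le\psi'\le\ell_+$, where $\ell_\pm\ge0$. Put
\[
\sigma=2\Big(\frac{4\ell_-}{3c_\alpha}\Big)^{1/\alpha},\qquad L'=L+\frac{\ell_-+\ell_+}{c_P},\qquad K'=L'/\mu,
\]
and assume that $\sigma\tau_t\le1$. Apply Eq.~\eqref{eq4.5} with the bounds $\mu,L'$, the time matrix $\cA-h^\beta\ell_-I$ and $\cF(\bm y)=\cG\bm y+h^\beta(\psi(\bm y)+\ell_-\bm y)$. Then, for every initial guess, the solution $\bm u$ of Eq.~\eqref{eq4.7} satisfies
\[
\|\bm v_k-\bm u\|_0\le2e^{\sigma T}\sqrt{K'}\,\big(1-K'^{-1/2}\big)^{k+1}\|\bm y_{-1}-\bm u\|_0 .
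\]
\end{corollary}

\begin{proof}
Let $r=e^{-\sigma\tau_t}$ and $W=\mathrm{diag}(r,r^2,\dots,r^{M-1})$. The symmetric part of $W\hat AW^{-1}$ is the entrywise product of the symmetric part of $\hat A$ with the positive semidefinite matrix $(r^{|i-j|})$. By Lemma~\ref{lem2.1}(ii) and the Schur product theorem, it dominates $3/4$ of the symmetric part of the Toeplitz matrix with symbol $d(rz)$.

By Lemma~\ref{lem2.1}(i), the real part of $d(z)-c_\alpha(1-z)^\alpha$ is nonnegative on the circle, and hence in the disc. Thus, for $|z|=1$,
\[
\re d(rz)\ge c_\alpha(1-r)^\alpha\ge c_\alpha(\sigma\tau_t/2)^\alpha .
\]
So $W(A_t-h^\beta\ell_-I)W^{-1}$ has a positive semidefinite symmetric part.

The map $\cF$ acts on each time level separately. By Eq.~\eqref{eq2.2}, it satisfies the hypotheses of Theorem~\ref{th4.2} with the bounds $\mu,L'$, and it still does after the change of variables $\bm y\mapsto(I\otimes W)\bm y$. The iteration \eqref{eq4.5} is invariant under this change. We apply Theorem~\ref{th4.2} in the new variables and note that the condition number of $W$ is at most $e^{\sigma T}$.
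\end{proof}

\begin{remark}
On a box in several space dimensions, with a sum of one-dimensional operators as in \cite[Example 3]{zgl}, one takes for $G_\tau$ the corresponding Kronecker sum. The inequalities \eqref{eq2.2} and \eqref{eq2.5} add over the directions. Hence Theorem~\ref{th3.2}(i) and all results of this section remain valid, with the same $\mu$ and $L$.
\end{remark}

\section{Concluding remarks}
\label{sec5}

We have determined how the fractional order and the contrast of the coefficient govern bilaterally preconditioned solvers. Over the class $\mathfrak C(\gamma,\mu,L)$, the best worst-case factor of GMRES is $\rho_\gamma(K)$, and the one-dimensional difference scheme attains the resulting order $K^{1/(2-\gamma)}$. With preconditioners of the same form, the iterations \eqref{eq4.1} and \eqref{eq4.5} have the optimal factors of symmetric linear problems and of convex minimization. In this sense, the time derivative costs nothing in the iteration count.

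The results have some limits. The lower bounds for GMRES concern the worst right-hand side and the preconditioners $\cP_c$. They do not exclude faster convergence for particular data or for other preconditioners. For $\beta<2$, the contrasts in the two bounds of Theorem~\ref{th3.2} differ by the factor $3$ from Eq.~\eqref{eq2.2}. The exponent is therefore sharp, but the exact factor for a given coefficient is not identified. All statements are in exact arithmetic, and no numerical experiments are reported.

\begin{thebibliography}{99}

\bibitem{magin} R.~L.~Magin, O.~Abdullah, D.~Baleanu, X.~J.~Zhou, Anomalous diffusion expressed through fractional order differential operators in the Bloch-Torrey equation, J. Magn. Reson. 190 (2008) 255--270.

\bibitem{ke} R.~Ke, M.~K.~Ng, H.-W.~Sun, A fast direct method for block triangular Toeplitz-like with tri-diagonal block systems from time-fractional partial differential equations, J. Comput. Phys. 303 (2015) 203--211.

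\bibitem{guwu} X.-M.~Gu, S.-L.~Wu, A parallel-in-time iterative algorithm for Volterra partial integro-differential problems with weakly singular kernel, J. Comput. Phys. 417 (2020) 109576.

\bibitem{lnz} X.-L.~Lin, M.~K.~Ng, Y.~Zhi, A parallel-in-time two-sided preconditioning for all-at-once system from a non-local evolutionary equation with weakly singular kernel, J. Comput. Phys. 434 (2021) 110221.

\bibitem{zgl} Y.-L.~Zhao, X.-M.~Gu, H.~Li, On the bilateral preconditioning for an L2-type all-at-once system arising from time-space fractional Bloch-Torrey equations, arXiv:2109.06510.

\bibitem{ah} A.~A.~Alikhanov, C.~Huang, A high-order L2 type difference scheme for the time-fractional diffusion equation, Appl. Math. Comput. 411 (2021) 126545.

\bibitem{ldh} X.-L.~Lin, J.~Dong, S.~Hon, A single-sided all-at-once preconditioning for linear system from a non-local evolutionary equation with weakly singular kernels, Comput. Math. Appl. (2024).

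\bibitem{paradiag} On the GMRES convergence theory of block $\alpha$-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs, preprint, arXiv:2612.23872.

\bibitem{khan} M.~F.~Khan, S.~Serra-Capizzano, Block preconditioning for all-at-once variable-coefficient fractional evolution equations via the GLT analysis, arXiv:2608.25796.

\bibitem{env} M.~Eiermann, W.~Niethammer, R.~S.~Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numer. Math. 47 (1985) 505--533.

\bibitem{dtt} T.~A.~Driscoll, K.-C.~Toh, L.~N.~Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547--578.

\bibitem{bgt} B.~Beckermann, S.~A.~Goreinov, E.~E.~Tyrtyshnikov, Some remarks on the Elman estimate for GMRES, SIAM J. Matrix Anal. Appl. 27 (2005) 772--778.

\bibitem{gmns} T.~Gergelits, K.-A.~Mardal, B.~F.~Nielsen, Z.~Strako\v{s}, Laplacian preconditioning of elliptic PDEs: localization of the eigenvalues of the discretized operator, SIAM J. Numer. Anal. 57 (2019) 1369--1394.

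\bibitem{cw} L.~Chen, J.~Wei, Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009.

\bibitem{clo} Y.~Chen, G.~Lan, Y.~Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017) 113--149.

\bibitem{gv} G.~H.~Golub, R.~S.~Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Numer. Math. 3 (1961) 147--168.

\bibitem{tmm} B.~Van Scoy, R.~A.~Freeman, K.~M.~Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions, IEEE Control Syst. Lett. 2 (2018) 49--54.

\bibitem{lm} P.-L.~Lions, B.~Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964--979.

\bibitem{lrp} L.~Lessard, B.~Recht, A.~Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57--95.

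\bibitem{hlns} X.~Huang, X.-L.~Lin, M.~K.~Ng, H.-W.~Sun, Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations, Numer. Math. Theory Methods Appl. 15 (2022) 565--591.

\bibitem{pom} Ch.~Pommerenke, Boundary Behaviour of Conformal Maps, Springer, Berlin, 1992.

\bibitem{jlz} B.~Jin, B.~Li, Z.~Zhou, Discrete maximal regularity of time-stepping schemes for fractional evolution equations, Numer. Math. 138 (2018) 101--131.

\bibitem{nes} Yu.~Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

\bibitem{dt} Y.~Drori, A.~Taylor, On the oracle complexity of smooth strongly convex minimization, J. Complexity 68 (2022) 101590.

\end{thebibliography}

\end{document}
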